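\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\mc}{\mathcal}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\leaves}{\mathscr{L}}
\newcommand{\fam}{\mathscr{F}}
\newcommand{\dB}{d_{\mathrm{BHV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dft}{def}

\title{Worst-case convergence of maximum likelihood supertrees in the exponential model: sharp exponents and a threshold at three quarters of the species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

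\begin{abstract}
In the exponential error model, the density of a gene tree decays exponentially with its distance from the species tree.
Ho and Dinh bounded the error of the maximum likelihood supertree in this model for distances that are Euclidean within each topology.
Their rate deteriorates with the largest number $s$ of leaves in a gene tree, and they asked for a sharper bound.
We study rates that hold uniformly over species trees with $n$ species and bounded branch lengths, in the worst case over all such distances that are bi-Lipschitz equivalent to the Billera--Holmes--Vogtmann (BHV) distance.
If each quartet occurs in at least order $k^\gamma$ of the $k$ gene trees, we prove that the error is of order at most $k^{-\gamma/(2s-1)}$.
For $6\le s\le n$ we construct such a sampling scheme, and a label-invariant distance arbitrarily close to the BHV distance, for which no estimator has a better uniform rate.
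When pendant branches are bounded below, we also find the worst-case exponent of every evenly sampled family of leaf sets that covers all pairs of species.
For the family of all sets of $s\ge4$ species, the worst-case rate is $k^{-1/2}$ if $s<3n/4+1$ and $k^{-1/(2s-1)}$ otherwise.
\end{abstract}

\section{Introduction}

A phylogenomic study produces many gene trees, each estimated with some error and each containing only the species for which that gene was sequenced.
Supertree methods merge them into a single species tree.
Short internal branches are among the hardest parts of this tree to recover, and their lengths are unknown when the study is planned.
A guarantee on the number of genes is therefore most useful when it is \emph{uniform}, so that its constants do not deteriorate as the species tree approaches a polytomy.
In familiar settings, a branch of length $t$ can be resolved from order $t^{-2}$ observations; see \citet{fischer} for sequence sites and \citet{shekhar} for gene trees under the coalescent.

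\citet{steelrodrigo} introduced the maximum likelihood (ML) supertree together with the exponential error model, and studied consistency for tree topologies.
\citet{hodinh} added branch lengths and obtained a convergence rate.
They allow the model to be built from any continuous tree distance that is Euclidean within each topology.
Suppose that the $k$ gene trees have at most $s$ leaves each, and that every quartet occurs in at least order $k^\gamma$ of them, where $\gamma>1/2$.
For a fixed resolved species tree, their Theorem 2 bounds the error by a multiple of
\begin{equation}
\left(\frac{\log k}{k^{\gamma-1/2}}\right)^{1/(4s-4)} .
\label{eq:hodinh}
\end{equation}
They note that the exponent is not sharp and pose its improvement as a problem.

One might expect the dependence on $s$ to be an artifact.
For Laplace and other radial distributions on Riemannian symmetric spaces, \citet{chen} obtains the rate $k^{-1/2}$, up to logarithmic factors, in every dimension.
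Tree space, however, branches at the unresolved trees, and a supertree is observed only through its restrictions.
What restrictions determine has been studied without noise.
\citet{steelsanderson} characterize, through four-way partitions of the species, the families of leaf sets that determine every binary topology.
\citet{pachter} show that the total lengths of the $s$-leaf subtrees determine a tree on $n\ge2s-1$ leaves.
We know of no published lower bound for the model of Ho and Dinh.

In this paper we show that, for uniform rates, the linear growth of the exponent with $s$ is real.
Among distances of the above kind that are bi-Lipschitz equivalent to the BHV distance, the bound \eqref{eq:hodinh} can be replaced by the uniform bound $k^{-\gamma/(2s-1)}$, for every $0<\gamma\le1$.
For $s\ge6$, this is the best bound that any estimator can achieve under these hypotheses.
The lower bound comes from an arbitrarily small change of the BHV distance that leaves all distances within a topology intact.

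We then determine which evenly sampled families of leaf sets are vulnerable to such a change, assuming that pendant branches are bounded below.
The answer is a matching condition on incompatible splits, and it shows that missing species can remove the slow rate altogether.
For example, let $n=100$ and sample all sets of $s$ species equally often.
If $s\le75$, then order $t^{-2}$ gene trees resolve a branch of length $t$ for every distance in the class.
If $s=76$, order $t^{-151}$ gene trees can be necessary.

\section{Mathematical framework}

Let $\leaves^*$ be a set of $n$ species.
A \emph{leaf set} is a subset $\leaves\subset\leaves^*$ with at least four elements.
A \emph{split} of $\leaves$ is a partition into two nonempty sides, and it is \emph{pendant} if one side is a singleton.
Two splits are \emph{compatible} if a side of one is disjoint from a side of the other.
Pendant splits are compatible with all splits.

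We identify an unrooted tree on $\leaves$ with its vector of branch lengths, indexed by the splits of $\leaves$.
The tree space $\mc B_\leaves$ thus consists of the nonnegative vectors with pairwise compatible support \citep{semple}.
It is a finite union of closed \emph{orthants} of dimension $2|\leaves|-3$, one for each binary topology.
A tree is \emph{resolved} if it has $2|\leaves|-3$ positive coordinates.
We write $\one_e$ for the unit vector of the split $e$, and $w^+,w^-$ for the positive and negative parts of a vector $w$.
The restriction $w\mapsto w|_\leaves$ is the linear map that assigns to a split of $\leaves$ the sum of $w_e$ over the splits $e$ of $\leaves^*$ that induce it.

The Euclidean distance $\|x-y\|$ is the branch-score distance.
The BHV distance $\dB$ is the length of a shortest path within $\mc B_\leaves$ \citep{bhv}, and
$\|x-y\|\le\dB(x,y)\le\sqrt2\,\|x-y\|$ \citep{amenta}.

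\begin{Definition}
An \emph{admissible distance} is a choice of a metric $d$ on each $\mc B_\leaves$ such that
\begin{itemize}
\item[(i)] $d(x,y)=\|x-y\|$ whenever $x$ and $y$ lie in a common orthant;
\item[(ii)] $d\ge\kappa\,\dB$ for some $\kappa>0$.
\end{itemize}
It is \emph{label-invariant} if every bijection between two leaf sets induces an isometry.
\end{Definition}

Condition (i) and the triangle inequality give $d\le\dB$.
Every admissible distance therefore belongs to the class of \citet{hodinh}.
They do not impose (ii); we use it to compare errors on different leaf sets uniformly.

Fix an admissible distance and constants $\beta_\leaves>0$.
In the \emph{exponential model}, the density centered at $x\in\mc B_\leaves$ is
\[
p_x(z)=\alpha_x\exp\{-\beta_\leaves\,d(z,x)\},\qquad z\in\mc B_\leaves,
\]
with respect to Lebesgue measure on the orthants, where $\alpha_x$ is the normalizing constant.
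Gene tree branch lengths are not truncated.

Fix $0<f_0<g_0$.
Let $\mc T$ be the set of trees on $\leaves^*$ with all branch lengths at most $g_0$.
As in \citet{dinh}, let $\mc T_0\subset\mc T$ consist of the trees whose pendant branches have length at least $f_0$.
Given a species tree $\tree^*\in\mc T$ and leaf sets $\leaves_1,\leaves_2,\ldots$, we observe independent gene trees $\tree_i$ with densities $p_{\tree^*|_{\leaves_i}}$.
The ML supertree $\hat\tree_k$ is any measurable maximizer over $\mc T$ of the continuous function
\[
\ell_k(\tree)=\sum_{i=1}^k\log p_{\tree|_{\leaves_i}}(\tree_i).
\]
We put $k_\leaves=|\{i\le k:\leaves_i=\leaves\}|$.
The positive constants $c,C,C_\delta$ may change from line to line.
They may depend on $n,f_0,g_0$, the $\beta_\leaves$, the distance and the sampling scheme, but never on $k$ or on the trees.

Our first sampling assumption is that of Ho and Dinh, with a wider range of $\gamma$.

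\begin{Assumption}[Weak covering]
There are $\gamma\in(0,1]$ and $c_1,K>0$ such that, for $k\ge K$, every set of four species is contained in at least $c_1k^\gamma$ of the sets $\leaves_1,\ldots,\leaves_k$.
\label{as:cover}
\end{Assumption}

The second one records which leaf sets are used.
A family $\fam$ of leaf sets \emph{covers all pairs} if any two species lie together in some member of $\fam$.

\begin{Assumption}[Even sampling from $\fam$]
The family $\fam$ covers all pairs and contains every $\leaves_i$.
There are $c_1,K>0$ such that $k_\leaves\ge c_1k$ for all $\leaves\in\fam$ and $k\ge K$.
\label{as:even}
\end{Assumption}

Under even sampling, the worst-case rate is governed by the following notion.

\begin{Definition}
Let $x,y\in\mc B_\leaves$ and $w=x-y$.
The trees $x$ and $y$ are \emph{mirror images} if there are numbers $\pi_{ef}\ge0$, indexed by ordered pairs of splits and vanishing on compatible pairs, such that
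\begin{equation}
\sum_f\pi_{ef}=(w_e^+)^2\quad\text{for all }e,\qquad
\sum_e\pi_{ef}=(w_f^-)^2\quad\text{for all }f.
\label{eq:plan}
\end{equation}
Two distinct trees $\tree,\tree'\in\mc B_{\leaves^*}$ form a \emph{mirror pair} for $\fam$ if $\tree|_\leaves$ and $\tree'|_\leaves$ are mirror images for every $\leaves\in\fam$.
For a family that covers all pairs, set $m(\fam)=2$ if it has no mirror pair, and otherwise set
\[
m(\fam)=\max_{\text{mirror pairs }(\tree,\tree')}\ \min\{2|\leaves|-1:\ \leaves\in\fam,\ \tree|_\leaves\ne\tree'|_\leaves\}.
\]
\end{Definition}

For instance, a tree is a mirror image of itself, and of any tree obtained from it by a nearest neighbor interchange that preserves the branch lengths.
The minimum above is over a nonempty set, because a tree is determined by its leaf-to-leaf distances \citep[Chapter 7]{semple}.

\begin{thm}
\label{thm:cover}
\leavevmode
\begin{itemize}
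\item[(a)] Let $d$ be admissible, let Assumption \ref{as:cover} hold, and put $s=\max_i|\leaves_i|$.
For every $\delta>0$ there is $C_\delta$ such that, for all $k\ge K$ and all $\tree^*\in\mc T$,
\[
\dB(\hat\tree_k,\tree^*)\le C_\delta\,k^{-\gamma/(2s-1)}
\]
with probability at least $1-\delta$.
\item[(b)] For every $\eta\in(0,1)$ there is a label-invariant admissible distance $d^\eta$, satisfying $(1-\eta)\dB\le d^\eta\le\dB$, with the following property.
For $6\le s\le n$ and $0<\gamma\le1$, there are leaf sets satisfying Assumption \ref{as:cover}, with $\max_i|\leaves_i|=s$, such that for every $k$ and every estimator $\tilde\tree_k$, some resolved $\tree^*\in\mc T_0$ gives
\[
\dB(\tilde\tree_k,\tree^*)\ge c\,k^{-\gamma/(2s-1)}
\]
with probability at least $1/4$ in the model built from $d^\eta$.
\end{itemize}
\end{thm}

\begin{thm}
\label{thm:family}
Let Assumption \ref{as:even} hold.
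\begin{itemize}
\item[(a)] For every admissible distance and every $\delta>0$ there is $C_\delta$ such that, for all $k\ge K$ and all $\tree^*\in\mc T_0$,
\[
\dB(\hat\tree_k,\tree^*)\le C_\delta\,k^{-1/m(\fam)}
\]
with probability at least $1-\delta$.
\item[(b)] For every $\eta\in(0,1)$ there is an admissible distance $d\ge(1-\eta)\dB$ such that, for every $k$ and every estimator $\tilde\tree_k$, some $\tree^*\in\mc T_0$ gives
$\dB(\tilde\tree_k,\tree^*)\ge c\,k^{-1/m(\fam)}$
with probability at least $1/4$.
\end{itemize}
\end{thm}

Section \ref{sec:threshold} computes $m(\fam)$ when $\fam$ consists of all leaf sets of a given size.

\begin{Remark}
\label{rem:fast}
The slow rates require both uniformity in $\tree^*$ and an unfavorable distance.
In Theorem \ref{thm:cover}(a), the bound can be replaced by $C_\delta k^{-\gamma/2}$ in either of two cases:
\begin{itemize}
\item[(i)] $\tree^*\in\mc T_0$ and $d(x,y)\ge\|x-y\|$ for all $x,y$, as for the BHV and branch-score distances;
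\item[(ii)] $k$ exceeds a threshold that is allowed to depend on $\tree^*$ and $\delta$.
\end{itemize}
Both statements are proved in Section \ref{sec:proofs}.
Case (ii) is the setting of \eqref{eq:hodinh}.
Our lower bounds concern how many gene trees may be needed before that regime begins.
\end{Remark}

\section{Uniform convergence rates}

Fix a leaf set $\leaves$, and write $D=2|\leaves|-3$ and $\beta=\beta_\leaves$.
Let $\mc K$ be the compact set of trees on $\leaves$ with branch lengths at most $2ng_0$.
It contains the restrictions of all trees in $\mc T$.
Let $\nu$ be the probability measure on $\mc B_\leaves$ with density proportional to $e^{-\beta\|z\|}$, and define
\[
h_{xy}(z)=d(z,y)-d(z,x),\qquad \Delta(x,y)^2=\Var_\nu(h_{xy}).
\]
Since $h_{xy}+h_{yx'}=h_{xx'}$ and $|h_{xy}|\le d(x,y)$, the function $\Delta$ is a pseudometric with $\Delta\le d$.

The argument rests on a simple picture.
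For two trees at distance $t$, the function $h_{xy}$ always varies by order $t$ near those trees, on a set of volume $t^D$.
This contributes $t^{D+2}=t^{2|\leaves|-1}$ to the divergence.
If the trees are far from being mirror images, the triangle inequality forces the same variation on sets of constant volume (Section \ref{sec:div}).
If they are mirror images, a suitable distance can remove all other contributions (Section \ref{sec:construct}).

\subsection{Lower bounds on the divergence}
\label{sec:div}

\begin{Lemma}
For $x,y\in\mc K$, both $\KL(p_x,p_y)$ and $\Var_{p_x}(h_{xy})$ lie between $c\Delta(x,y)^2$ and $C\Delta(x,y)^2$.
\label{lem:kl}
\end{Lemma}

\begin{proof}
For $0\le\tau\le1$, let $q_\tau$ be the density proportional to $p_xe^{-\tau\beta h_{xy}}$, so that $q_0=p_x$ and $q_1=p_y$.
The zero tree lies in every orthant, so $d(z,x)$ and $d(z,y)$ differ from $\|z\|$ by at most $C$.
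Hence $q_\tau$ is within a constant factor of the density of $\nu$.
A variance is the least mean squared deviation from a constant, so $\Var_{q_\tau}(h_{xy})$ is within a constant factor of $\Delta(x,y)^2$.
With $\psi(\tau)=\log\mathbb E_{p_x}e^{-\tau\beta h_{xy}}$, Taylor's formula gives
\[
\KL(p_x,p_y)=\psi(1)-\psi'(0)=\beta^2\int_0^1(1-\tau)\Var_{q_\tau}(h_{xy})\,d\tau.\qedhere
\]
\end{proof}

Part (a) of the next lemma is the small-ball argument of \citet{hodinh}, with a variance in place of Pinsker's inequality.

\begin{Lemma}
Let $x,y\in\mc K$.
\begin{itemize}
\item[(a)] We have $\Delta(x,y)^2\ge c\|x-y\|^{2|\leaves|-1}$.
\item[(b)] If $x$ and $y$ lie in a common orthant, then $\Delta(x,y)\ge c\|x-y\|$.
\end{itemize}
\label{lem:basic}
\end{Lemma}

\begin{proof}
(a) Put $r=d(x,y)\ge\kappa\|x-y\|$, and let $O$ be an orthant containing $x$.
The set $\{x+q:q\in O,\ \|q\|\le r/4\}$ has $\nu$-measure at least $cr^D$, and $h_{xy}\ge r/2$ on it.
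On the corresponding set at $y$ we have $h_{xy}\le-r/2$.
Any constant differs from $h_{xy}$ by at least $r/2$ throughout one of the two sets, so $\Delta(x,y)^2\ge cr^{D+2}$.

(b) Fix the orthant $O$ and a closed $D$-dimensional ball $Q\subset O\setminus\mc K$.
Write $x-y=\|x-y\|u$, where $u$ is a unit vector in the span of $O$.
For $z\in Q$,
\[
h_{xy}(z)=\|x-y\|\,H(z),\qquad H(z)=\frac{\langle2z-x-y,u\rangle}{\|z-x\|+\|z-y\|}.
\]
The gradient of $H$ can vanish only on the line $x+\mathbb Ru$.
This follows by differentiating $\|z-y\|-\|z-x\|$ if $x\ne y$, and $\langle z-x,u\rangle/\|z-x\|$ if $x=y$.
Thus $H$ has positive variance under $\nu$ conditioned on $Q$.
That variance is continuous on the compact set of possible triples $(x,y,u)$, so it is bounded below.
There are finitely many orthants.
\end{proof}

We next measure how far two trees are from being mirror images.
For a set $A$ of splits, let $w_A$ be the vector $w$ with its coordinates outside $A$ set to zero.
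Let $\Gamma(A)$ be the set of splits that are incompatible with at least one member of $A$.
The \emph{defect} of $w$ is
\[
\dft(w)=\max_A\ \max\left\{\|w^+_A\|-\|w^-_{\Gamma(A)}\|,\ \ \|w^-_A\|-\|w^+_{\Gamma(A)}\|\right\}.
\]
It is continuous and positively homogeneous, and $0\le\dft(w)\le\|w\|$.

Recall the supply--demand theorem \citep{gale}.
Suppose the two sides of a finite bipartite graph carry nonnegative vertex weights with equal totals.
These weights are the marginals of a nonnegative edge weighting if and only if no set on the first side outweighs its neighborhood.
If $\dft(w)=0$, then $\|w^+\|=\|w^-\|$, and the theorem gives \eqref{eq:plan}.
Conversely, summing \eqref{eq:plan} over $A$ gives $\dft(w)=0$.
Hence
\begin{equation}
x\text{ and }y\text{ are mirror images}\iff\dft(x-y)=0.
\label{eq:hall}
\end{equation}
The incompatibility graph weighted by squared branch lengths is the one that \citet{owen} use to compute BHV geodesics.
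The next lemma shows that it constrains every admissible distance.

\begin{Lemma}
Let $0<\lambda\le1$.
There is $c>0$, depending on $\lambda$, with the following property.
If $x,y\in\mc K$, one of them has all pendant lengths at least $f_0$, and $\dft(x-y)\ge\lambda\|x-y\|$, then
\[
\Delta(x,y)\ge c\|x-y\|.
\]
If $d$ is everywhere at least the branch-score distance, the hypothesis on the defect can be dropped.
\label{lem:key}
\end{Lemma}

\begin{proof}
Put $\eps=\|x-y\|$, $\Lambda=\dft(x-y)$ and $M=80/\lambda$.
By Lemma \ref{lem:basic}(a), we may assume that $0<M\eps\le\min\{M^{-2},f_0/2\}$.
Let $o$ be the coordinatewise minimum of $x$ and $y$.
Then $x=o+u$ and $y=o+v$, where $u=(x-y)^+$ and $v=(x-y)^-$.
All pendant lengths of $o$ are at least $f_0-\eps\ge M\eps$.

Let $\xi\ge0$ be a unit vector such that $x+\xi$ is a tree, and let $O$ be an orthant containing $o+\xi$.
The set
\[
Q(\xi)=\{o+\xi+q:\ q\in O,\ \|q\|\le M^{-2}\}
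\]
has $\nu$-measure at least $c$.
Take $z\in Q(\xi)$ and write $r=\|z-o\|$.
For any vector $b$ with $\|b\|\le M\eps$, the segment from $z-o$ to $z-o-b$ stays within $2M^{-2}$ of $\xi$.
On this segment the gradient of the norm is within $4M^{-2}$ of $\xi$, so
\begin{equation}
\big|\,\|z-o-b\|-r+\langle\xi,b\rangle\,\big|\le4\eps/M.
\label{eq:linear}
\end{equation}
Concavity of the square root also gives
\begin{equation}
\|M\eps\xi\pm u\|\le M\eps\pm\langle\xi,u\rangle+\eps/(2M),
\label{eq:sqrt}
\end{equation}
and likewise for $v$.
The tree $o+M\eps\xi$ shares an orthant with $z$ and shares an orthant with $x$.
The triangle inequality through this tree, with \eqref{eq:linear} and \eqref{eq:sqrt}, yields
\begin{equation}
d(z,x)\le r-\langle\xi,u\rangle+5\eps/M.
\label{eq:upper}
\end{equation}

\textbf{A set where $h_{xy}$ is large.}
After exchanging $x$ and $y$ if necessary, we have $\Lambda=\|u_A\|-\|v_{\Gamma(A)}\|$ for some $A$.
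We may take $A$ inside the support of $u$, since removing the other splits cannot decrease this expression.
Set $\xi=u_A/\|u_A\|$ and $v'=v-v_{\Gamma(A)}$.
The splits in the supports of $o$, $\xi$ and $v'$ are pairwise compatible, so we can choose $O$ to contain all three vectors.
Since $\langle\xi,v'\rangle=0$, for $z\in Q(\xi)$ we have
\begin{equation}
d(z,y)\ge d(z,o+v')-d(o+v',y)\ge r-4\eps/M-\|v_{\Gamma(A)}\|.
\label{eq:lower}
\end{equation}
Together with \eqref{eq:upper}, this gives $h_{xy}\ge\Lambda-9\eps/M$ on $Q(\xi)$.

\textbf{A set where $h_{xy}$ is small.}
Let $P$ be the set of pendant splits.
As $\Gamma(P)$ is empty, $\|u_P\|\le\Lambda$.
As $|P|\ge4$, some $e\in P$ has $u_e\le\Lambda/2$.
Now take $\xi=\one_e$.
The vector $o-M\eps\xi$ is a tree that shares an orthant with $z\in Q(\xi)$ and shares an orthant with $x$.
Therefore
\[
d(z,x)\ge\|z-o+M\eps\xi\|-\|M\eps\xi+u\|\ge r-u_e-5\eps/M.
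\]
Since $y+\xi$ is a tree, \eqref{eq:upper} also applies to $y$ and gives $d(z,y)\le r+5\eps/M$.
Thus $h_{xy}\le\Lambda/2+10\eps/M$ on $Q(\one_e)$.

The values of $h_{xy}$ on the two sets differ by at least $\Lambda/2-19\eps/M\ge\lambda\eps/4$.
Both sets have measure at least $c$, so $\Delta(x,y)\ge c\eps$.

For the last assertion, assume that $\|u\|\ge\|v\|$.
Repeat the proof with $\lambda=1/2$ and $\Lambda=\|u\|$, taking $\xi=u/\|u\|$ for the first set.
In place of \eqref{eq:lower}, use $d(z,y)\ge\|z-o-v\|\ge r-4\eps/M$.
\end{proof}

\begin{Lemma}
Let $\fam$ cover all pairs, and let $\tree,\tree^*\in\mc T$.
\begin{itemize}
\item[(a)] Some $\leaves\in\fam$ satisfies $\|\tree|_\leaves-\tree^*|_\leaves\|\ge c\|\tree-\tree^*\|$.
\item[(b)] If $\tree^*\in\mc T_0$, some $\leaves\in\fam$ satisfies $\Delta(\tree|_\leaves,\tree^*|_\leaves)^2\ge c\|\tree-\tree^*\|^{m(\fam)}$.
\end{itemize}
\label{lem:global}
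\end{Lemma}

\begin{proof}
Let $\mc S$ be the compact set of unit vectors $w$ for which $w^+$ and $w^-$ are trees on $\leaves^*$.
Every nonzero difference of two trees is a positive multiple of an element of $\mc S$.
Leaf-to-leaf distances determine a tree, so $\max_{\leaves\in\fam}\|w|_\leaves\|$ is positive on $\mc S$.
Compactness gives (a).

For (b), let $\fam'=\{\leaves\in\fam:2|\leaves|-1\le m(\fam)\}$ and
\[
G(w)=\sum_{\leaves\in\fam}\dft(w|_\leaves)+\sum_{\leaves\in\fam'}\|w|_\leaves\|.
\]
If the first sum vanishes at $w\in\mc S$, then $(w^+,w^-)$ is a mirror pair by \eqref{eq:hall}.
The second sum is then positive, by the definition of $m(\fam)$.
So $G$ is positive on $\mc S$, and $G(w)\ge c\|w\|$ for $w=\tree-\tree^*$.

One term of $G(w)$ is therefore at least $c\|w\|$.
If it belongs to the second sum, apply Lemma \ref{lem:basic}(a).
If it belongs to the first, then $\|w|_\leaves\|\ge\dft(w|_\leaves)\ge c\|w\|\ge\lambda\|w|_\leaves\|$ for a constant $\lambda>0$.
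Restriction does not shorten pendant branches, so Lemma \ref{lem:key} gives $\Delta^2\ge c\|w\|^2$.
Since $\|w\|$ is bounded, both cases imply (b).
\end{proof}

\subsection{A localized concentration bound}

The pseudometric $\Delta$ may nearly identify points of different orthants.
We therefore apply the usual chaining and peeling argument in one orthant at a time.

\begin{Lemma}
Let $x^*\in\mc K$, and let $Z_1,\ldots,Z_N$ be independent with density $p_{x^*}$.
With probability at least $1-\delta$,
\[
\sum_{j=1}^N\log\frac{p_x(Z_j)}{p_{x^*}(Z_j)}\le C_\delta-cN\Delta(x,x^*)^2\qquad\text{for all }x\in\mc K,
\]
where the constants do not depend on $N$ or $x^*$.
\label{lem:conc}
\end{Lemma}

\begin{proof}
The left side equals $S(x)-N\KL(p_{x^*},p_x)$, where
\[
S(x)=-\beta\sum_{j=1}^N\{h_{x^*x}(Z_j)-\mathbb Eh_{x^*x}(Z_j)\}.
\]
Put $R(x)=\sqrt N\Delta(x,x^*)$.
Fix an orthant $O$, and let $x_O$ minimize $R$ on $O\cap\mc K$.
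For $x\in O\cap\mc K$, Lemma \ref{lem:basic}(b) and the triangle inequality give
\begin{equation}
\sqrt N\|x-x_O\|\le C\sqrt N\Delta(x,x_O)\le2CR(x).
\label{eq:anchor}
\end{equation}
By Lemma \ref{lem:kl}, $\mathbb ES(x_O)^2\le CR(x_O)^2$.

For $x,x'\in O\cap\mc K$, the increment $S(x)-S(x')$ is a sum of $N$ independent centered variables bounded by $2\beta\|x-x'\|$.
By Hoeffding's inequality, it is sub-Gaussian with scale $C\sqrt N\|x-x'\|$.
Dudley's inequality bounds the expected oscillation of such a process by the integral of the square root of its metric entropy \citep[Corollary 2.2.8]{vdv}.
Let $\omega(r)$ be the supremum of $|S(x)-S(x_O)|$ over $x\in O\cap\mc K$ with $\|x-x_O\|\le r$.
Then
\[
\mathbb E\,\omega(r)\le C\sqrt N\int_0^{2r}\sqrt{D\log(6r/\tau)}\,d\tau\le C\sqrt N\,r.
\]
Consequently $\Omega=\sum_{j\ge0}2^{-3j/2}\omega(2^j/\sqrt N)$ has expectation at most $C$.
By \eqref{eq:anchor}, we have $|S(x)-S(x_O)|\le C\Omega(1+R(x))^{3/2}$ on $O\cap\mc K$.

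Apply Markov's inequality to $\Omega$ and Chebyshev's inequality to $S(x_O)$, and take a union bound over the orthants.
With probability at least $1-\delta$, we get $|S(x)|\le C_\delta(1+R(x))^{3/2}$ for all $x\in\mc K$.
Lemma \ref{lem:kl} gives $N\KL(p_{x^*},p_x)\ge cR(x)^2$.
The result follows because $C_\delta(1+R)^{3/2}-cR^2/2$ is bounded above for $R\ge0$.
\end{proof}

Apply the lemma to each of the at most $2^n$ leaf sets, and use $\ell_k(\hat\tree_k)\ge\ell_k(\tree^*)$.
For every $\tree^*\in\mc T$ we obtain, with probability at least $1-\delta$,
\begin{equation}
\sum_\leaves k_\leaves\,\Delta(\hat\tree_k|_\leaves,\tree^*|_\leaves)^2\le C_\delta.
\label{eq:oracle}
\end{equation}

\subsection{Distances that hide short branches}
\label{sec:construct}

Fix $\eta\in(0,1)$ and put $t_0=\eta f_0/(4n)$.
Since $D\le2n$ and $n\ge4$,
\begin{equation}
Dt_0^2\le(f_0-t_0)^2,\qquad 2t_0\sqrt D\le\eta f_0.
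\label{eq:t0}
\end{equation}
A \emph{wall} $F$ is the set of splits of a topology on $\leaves$ with one vertex of degree four and all other interior vertices of degree three.
Exactly three splits outside $F$ are compatible with all of $F$.
We call them its \emph{resolutions}; they are pairwise incompatible.

Let $W_F$ be the set of trees $b+t\one_e$, where $e$ is a resolution of $F$, $0\le t\le t_0$, and $b\ge0$ is supported on $F$ with length at least $f_0$ on each non-pendant split of $F$.
Two such trees with the same $b$ and $t$ are \emph{twins of size $t$}.
Define
\[
\rho(x,y)=\sup_\phi|\phi(x)-\phi(y)|,\qquad d^\eta=\max\{\rho,\ (1-\eta)\dB\},
\]
where $\phi$ ranges over the real functions on $\mc B_\leaves$ that are $1$-Lipschitz for $\dB$ and take equal values on twins.
The pseudometric $\rho$ glues twins together, and the second term in $d^\eta$ separates them again.
Clearly $d^\eta$ is a label-invariant metric with $(1-\eta)\dB\le d^\eta\le\dB$.

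\begin{Lemma}
The distance $d^\eta$ is admissible.
For this distance, twins $x,y$ of size $t$ satisfy $\Delta(x,y)^2\le Ct^{2|\leaves|-1}$.
\label{lem:twins}
\end{Lemma}

\begin{proof}
\textbf{Admissibility.}
Let $O$ be an orthant with split set $E$.
We must show that the gluing creates no shortcut between points of $O$.
Put
\[
Y_1=O\cup\bigcup_{F\subset E}W_F,\qquad Y_2=\bigcup_{F\not\subset E}W_F.
\]
In $Y_1$, all coordinates outside $E$ are at most $t_0$.
In $Y_2$, some coordinate outside $E$ is at least $f_0$.
In particular, the two sets are disjoint.

For a non-pendant $e\in E$, let $R_e$ be the set of resolutions of $E\setminus\{e\}$.
For a pendant $e$, let $R_e=\{e\}$.
These sets are disjoint, because a member of $R_e\setminus\{e\}$ is incompatible with $e$ and with no other split in $E$.
Define $\Psi:Y_1\cup Y_2\to O$ by
\[
\Psi(x)_e=\begin{cases}\|x_{R_e}\|,&x\in Y_1,\\ \max\{x_e,t_0\},&x\in Y_2,\end{cases}\qquad e\in E.
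\]
This map fixes $O$, takes equal values on twins, and satisfies $x_e\le\Psi(x)_e\le\max\{x_e,t_0\}$.
It is $1$-Lipschitz for $\|\cdot\|$ on each of $Y_1$ and $Y_2$.
For $x\in Y_1$ and $y\in Y_2$, the bounds on its coordinates give $|\Psi(x)_e-\Psi(y)_e|\le\max\{|x_e-y_e|,t_0\}$.
By \eqref{eq:t0},
\[
\|\Psi(x)-\Psi(y)\|^2\le\sum_{e\in E}(x_e-y_e)^2+(f_0-t_0)^2\le\|x-y\|^2.
\]

For $z\in O$, the function $\phi=\|\Psi(\cdot)-z\|$ is thus $1$-Lipschitz for $\dB$ on $Y_1\cup Y_2$, a set that contains all twins.
The formula $\inf_y\{\phi(y)+\dB(\cdot,y)\}$ of \citet{mcshane} extends it to a $1$-Lipschitz function on $\mc B_\leaves$.
It follows that $\rho(z,z')\ge\|z-z'\|$ for $z,z'\in O$, so $d^\eta$ is Euclidean on $O$.

\textbf{Distant trees do not separate twins.}
Let $x\in W_F$ have size $t$.
We claim that
\begin{equation}
\dB(z,x)\ge2t/\eta\quad\Longrightarrow\quad\rho(z,x)\ge(1-\eta)\dB(z,x).
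\label{eq:far}
\end{equation}
Suppose first that $\dB(z,x)<f_0$.
Then every non-pendant split of $F$ has positive length in $z$, so $z$ shares an orthant with a twin $x'$ of $x$.
Hence
\[
\rho(z,x)=\rho(z,x')=\dB(z,x')\ge\dB(z,x)-2t,
\]
which gives \eqref{eq:far}.

Suppose next that $\dB(z,x)\ge f_0$.
Let $J$ replace every coordinate $z_e$ by $(z_e-t_0)^+$.
It maps each orthant into itself without increasing distances, so it is $1$-Lipschitz for $\dB$.
It identifies twins and moves each tree by at most $t_0\sqrt D$.
Taking $\phi=\dB(J(\cdot),J(x))$ and using \eqref{eq:t0}, we get $\rho(z,x)\ge\dB(z,x)-\eta f_0$.
This again gives \eqref{eq:far}.

Now let $y$ be a twin of $x$, and let $\dB(z,x)\ge4t/\eta$.
Since $\dB(x,y)\le2t$, \eqref{eq:far} applies to both twins, and
\[
d^\eta(z,x)=\rho(z,x)=\rho(z,y)=d^\eta(z,y).
\]
So $h_{xy}$ vanishes outside a ball of radius $4t/\eta$.
This ball has $\nu$-measure at most $Ct^D$, and $|h_{xy}|\le2t$.
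Therefore $\Delta(x,y)^2\le Ct^{D+2}$.
\end{proof}

The second construction handles arbitrary mirror images, but it need not be label-invariant.
It turns the weights in \eqref{eq:plan} into an orthonormal representation of the incompatibility graph, in the sense of \citet{lovasz}.

\begin{Lemma}
Let $u,v\in\mc B_\leaves$ be mirror images, and let $o$ be a tree supported on the pendant splits.
There is a metric $d\ge(1-\eta)\dB$ on $\mc B_\leaves$, Euclidean on every orthant, for which
\[
\Delta(o+tu,o+tv)^2\le Ct^{2|\leaves|-1}\qquad\text{for all }t>0.
\]
Here $C$ may also depend on $u$ and $v$.
\label{lem:fold}
\end{Lemma}

\begin{proof}
Let $w=u-v$, and let $\pi$ satisfy \eqref{eq:plan}.
Take an orthonormal system with one vector $b_e$ for each split and one vector $b_{ef}$ for each ordered pair of splits.
Define a linear map $\Phi$ by
\[
\Phi\one_e=\begin{cases}
|w_e|^{-1}\sum_f\sqrt{\pi_{ef}}\,b_{ef},&w_e>0,\\
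|w_e|^{-1}\sum_f\sqrt{\pi_{fe}}\,b_{fe},&w_e<0,\\
b_e,&w_e=0.
\end{cases}
\]
These are unit vectors.
For $e\ne f$, the vectors $\Phi\one_e$ and $\Phi\one_f$ are orthogonal unless $\pi_{ef}+\pi_{fe}>0$, in which case $e$ and $f$ are incompatible.
Thus $\Phi$ is an isometry on every orthant.
Moreover,
\[
\Phi w^+=\sum_{e,f}\sqrt{\pi_{ef}}\,b_{ef}=\Phi w^-,
\]
so $\Phi u=\Phi v$.

Set $d(x,y)=\max\{\|\Phi x-\Phi y\|,(1-\eta)\dB(x,y)\}$, which is a metric that is Euclidean on every orthant.
Let $x=o+tu$, $y=o+tv$ and $a=\max\{\|u\|,\|v\|\}$.
Since $o$ lies in every orthant, both $\|\Phi z-\Phi x\|$ and $\dB(z,x)$ are within $at$ of $\|z-o\|$.
The same holds for $y$.
If $\|z-o\|\ge2at/\eta$, it follows that
\[
d(z,x)=\|\Phi z-\Phi x\|=\|\Phi z-\Phi y\|=d(z,y).
\]
So $h_{xy}$ is supported on a set of measure at most $Ct^D$, and $|h_{xy}|\le2at$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:cover} and \ref{thm:family}}
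\label{sec:proofs}

\textbf{Upper bounds.}
Theorem \ref{thm:family}(a) follows from \eqref{eq:oracle} and Lemma \ref{lem:global}(b).

Under Assumption \ref{as:cover}, the family $\{\leaves:k_\leaves\ge2^{-n}c_1k^\gamma\}$ covers all quartets for $k\ge K$, and hence all pairs.
Only finitely many families can occur.
By Lemma \ref{lem:global}(a) and Lemma \ref{lem:basic}(a), the left side of \eqref{eq:oracle} is at least $ck^\gamma\|\hat\tree_k-\tree^*\|^{2s-1}$.
This proves Theorem \ref{thm:cover}(a).

For Remark \ref{rem:fast}(i), use the last assertion of Lemma \ref{lem:key} in place of Lemma \ref{lem:basic}(a).
For Remark \ref{rem:fast}(ii), take $k$ so large that the bound in Theorem \ref{thm:cover}(a) is below every positive branch length of $\tree^*$.
On the event \eqref{eq:oracle}, the trees $\hat\tree_k$ and $\tree^*$ then share an orthant, as do their restrictions.
Lemma \ref{lem:basic}(b) can now replace Lemma \ref{lem:basic}(a).

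\medskip

\textbf{Two-point bounds.}
We use Le Cam's method \citep[Chapter 2]{tsybakov}.
By Lemma \ref{lem:kl}, the divergence between the laws of the sample under $\tree$ and $\tree'$ is at most
\begin{equation}
C\sum_\leaves k_\leaves\,\Delta(\tree|_\leaves,\tree'|_\leaves)^2.
\label{eq:twopoint}
\end{equation}
If this is at most $1/2$, the total variation distance is at most $1/2$ by Pinsker's inequality.
Under one of the two trees, any given estimator then has error at least $\dB(\tree,\tree')/2$ with probability at least $1/4$.
If the topologies differ, the same bound applies to the event of returning a wrong topology.

\medskip

\textbf{Theorem \ref{thm:cover}(b).}
Given a partition of $\leaves^*$ into nonempty blocks $X_1,\ldots,X_4$, choose a tree $\tree^\circ$ with a vertex of degree four that separates these blocks.
Let all its other interior vertices have degree three, and all its branches have length $f_0$.
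For $0<t\le t_0$, define the resolved trees
\begin{equation}
\tree^{(t)}=\tree^\circ+t\one_{X_1\cup X_2|X_3\cup X_4},\qquad
\bar\tree^{(t)}=\tree^\circ+t\one_{X_1\cup X_3|X_2\cup X_4}.
\label{eq:pair}
\end{equation}
They belong to $\mc T_0$ and are at distance at least $t$.
If $\leaves$ meets all four blocks, their restrictions to $\leaves$ are twins of size $t$.
If $\leaves\subset X_1\cup X_4$, their restrictions are equal.

Now let $X_2,X_3,X_4$ be singletons.
Let $\fam_1$ be the family of $s$-sets that contain $X_2\cup X_3\cup X_4$, and let $\fam_2$ be the family of $4$-subsets of $X_1\cup X_4$.
Both are nonempty because $6\le s\le n$.
A quartet inside $X_1$ belongs to $\fam_2$.
Every other quartet has at most three elements in $X_1$, so it is contained in a member of $\fam_1$.

Cycle through $\fam_1$ at the indices $2\lceil j^{1/\gamma}\rceil$, $j\ge1$, and through $\fam_2$ at the remaining indices.
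Assumption \ref{as:cover} holds, and at most $k^\gamma$ of the first $k$ leaf sets belong to $\fam_1$.
By Lemma \ref{lem:twins}, the quantity \eqref{eq:twopoint} for the pair \eqref{eq:pair} is at most $Ck^\gamma t^{2s-1}$.
Take $t=ck^{-\gamma/(2s-1)}$ with $c$ small.

\medskip

\textbf{Theorem \ref{thm:family}(b).}
If $\fam$ has no mirror pair, take $d=\dB$ and two trees in $\mc T_0$ that differ by $ck^{-1/2}$ in one pendant length.
Since $\Delta\le d$, the quantity \eqref{eq:twopoint} is at most $1/2$ for small $c$.

Otherwise, fix a mirror pair $(\tree,\tree')$ that attains $m(\fam)$.
Let $\mathbb S$ be the star tree with pendant lengths $f_0$.
For each $\leaves\in\fam$, use the metric of Lemma \ref{lem:fold} with $u=\tree|_\leaves$, $v=\tree'|_\leaves$ and $o=\mathbb S|_\leaves$.
On the other leaf sets use $\dB$.
For small $t\le1$, the trees $\mathbb S+t\tree$ and $\mathbb S+t\tree'$ lie in $\mc T_0$ and are at distance at least $ct$.
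On each $\leaves\in\fam$, either their restrictions agree or $2|\leaves|-1\ge m(\fam)$.
Thus \eqref{eq:twopoint} is at most $Ckt^{m(\fam)}$, and we take $t=ck^{-1/m(\fam)}$ with $c$ small.
\qed

\section{Application: all leaf sets of a given size}
\label{sec:threshold}

Suppose that each gene tree contains $s$ species, and that all choices of these species are sampled evenly.
The worst-case exponent then jumps directly from $2$ to $2s-1$ as $s$ increases.

\begin{thm}
\label{thm:threshold}
Let $4\le s\le n$, and let $\fam$ be the family of all $s$-subsets of $\leaves^*$.
Then
\[
m(\fam)=\begin{cases}2,&s<3n/4+1,\\ 2s-1,&s\ge3n/4+1.\end{cases}
\]
Under Assumption \ref{as:even}, the following also hold.
\begin{itemize}
\item[(a)] Let $d$ be admissible, and let $\tree^*\in\mc T_0$ be resolved with shortest internal branch of length $t$.
If $k\ge C_\delta t^{-m(\fam)}$, the ML supertree has the correct topology with probability at least $1-\delta$.
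\item[(b)] Let $s\ge3n/4+1$, $d=d^\eta$ and $0<t\le t_0$.
There are two resolved trees, each with one internal branch of length $t$ and all other branches of length $f_0$, with the following property.
If $k\le ct^{-(2s-1)}$, every estimator returns a wrong topology with probability at least $1/4$ under one of them.
\end{itemize}
\end{thm}

\begin{proof}
Let $r=n-s$ be the number of species missing from each gene tree.
The inequality $s\ge3n/4+1$ is equivalent to $n\ge4(r+1)$.
We show that this is exactly the condition for a mirror pair to exist.

\smallskip

\textbf{Existence.}
If $n\ge4(r+1)$, partition $\leaves^*$ into four blocks of size at least $r+1$.
Every member of $\fam$ meets all four blocks, so the trees \eqref{eq:pair} restrict to twins on every member.
Twins $b+t\one_e$ and $b+t\one_f$ with $e\ne f$ are mirror images, with $\pi_{ef}=t^2$.
Hence $m(\fam)=2s-1$.
Part (b) follows from Lemma \ref{lem:twins} and \eqref{eq:twopoint}.

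\smallskip

\textbf{Clusters of a mirror pair.}
Conversely, let $(\tree,\tree')$ be a mirror pair.
Put $U=(\tree-\tree')^+$ and $V=(\tree-\tree')^-$.
These are trees with disjoint supports, and they are not both zero.
By a split of a tree we now mean a split of positive length.
Since $U|_\leaves-V|_\leaves=\tree|_\leaves-\tree'|_\leaves$, equation \eqref{eq:plan} implies the following for every $\leaves\in\fam$.
\begin{itemize}
\item[$(*)$] A split that is longer in $U|_\leaves$ than in $V|_\leaves$ is incompatible with some split of $V|_\leaves$. The same holds with $U$ and $V$ exchanged.
\end{itemize}
Call a side of a split of $U$ a \emph{$U$-cluster}, and define $V$-clusters likewise.
No set is a cluster of both kinds.

\smallskip

\textbf{Every cluster has at least $r+2$ elements.}
Let $A$ be a cluster of least size among clusters of both kinds, say a $U$-cluster, and suppose that $|A|\le r+1$.
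Fix $a\in A$ and $b\notin A$.
By compatibility, the $V$-clusters that contain $b$ but not $a$ form a chain under inclusion.
None of them contains $\leaves^*\setminus A$.
Indeed, its complement would be a $V$-cluster inside $A$, and hence equal to $A$ by minimality.
We can therefore choose $b'\notin A$ outside every member of this chain.
No split of $V$ separates $a$ from both $b$ and $b'$.

Since $|\leaves^*\setminus A|\ge s-1$, there is $\leaves\in\fam$ that contains $a,b,b'$ and satisfies $\leaves\cap A=\{a\}$.
The pendant split of $a$ has positive length in $U|_\leaves$ and length zero in $V|_\leaves$.
This contradicts $(*)$.

It follows that every cluster meets every member of $\fam$.
In particular, a nonzero $U$ or $V$ has nonzero restrictions, so $(*)$ shows that both $U$ and $V$ are nonzero.

\smallskip

\textbf{Minimal clusters are far from nested.}
Let $A$ be an inclusion-minimal $U$-cluster and $B$ an inclusion-minimal $V$-cluster.
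We claim that
\begin{equation}
|A\setminus B|\ge r+1\qquad\text{and}\qquad|B\setminus A|\ge r+1.
\label{eq:apart}
\end{equation}
We first show that $|A\setminus B|\le r$ implies $B\subset A$.
If not, pick $b\in B\setminus A$, and choose $\leaves\in\fam$ that contains $b$ and avoids $A\setminus B$.
Then
\[
\emptyset\ne A\cap\leaves\subsetneq B\cap\leaves,
\]
and $A\cap\leaves$ is a side of a split $\sigma$ of $U|_\leaves$.
By compatibility and the minimality of $B$, every split of $V$ has a side that contains $B$.
So every split of $V|_\leaves$ has a side that strictly contains $A\cap\leaves$.
Such a split is compatible with $\sigma$ and different from $\sigma$.
This contradicts $(*)$.

By symmetry, $|B\setminus A|\le r$ implies $A\subset B$.
If either inequality in \eqref{eq:apart} failed, these two implications would give $A=B$, which is impossible.
This proves \eqref{eq:apart}.

\smallskip

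\textbf{Four disjoint sets.}
Choose minimal $U$-clusters $A_1,A_2$ inside the two sides of a split of $U$.
Choose minimal $V$-clusters $B_1,B_2$ in the same way.
Then $A_1\cap A_2=B_1\cap B_2=\emptyset$, so the four sets
\[
A_1\setminus B_1,\qquad B_1\setminus A_2,\qquad A_2\setminus B_2,\qquad B_2\setminus A_1
\]
are pairwise disjoint.
By \eqref{eq:apart}, $n\ge4(r+1)$.
This proves the formula for $m(\fam)$.

Finally, if $\dB(\hat\tree_k,\tree^*)<t$, then $\hat\tree_k$ contains all internal splits of $\tree^*$.
Part (a) thus follows from Theorem \ref{thm:family}(a).
The condition $k\ge K$ is absorbed into $C_\delta$ because $t\le g_0$.
\end{proof}

\begin{Remark}
Theorem \ref{thm:threshold} does not say that deleting species from the observed gene trees adds information.
As \citet[Remark 2.1]{hodinh} point out, the models on different leaf sets need not be nested.
A pruned gene tree need not follow the exponential model on its smaller leaf set.
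\end{Remark}

\section{Discussion and Conclusion}

The hypothesis that a tree distance is Euclidean within each topology looks as if it should fix the statistical behavior of the exponential model.
For admissible distances it does give the eventual rate $k^{-\gamma/2}$ at any one species tree, but it does not determine the cost of a short branch.
With complete gene trees, an arbitrarily small relative change of the BHV distance raises that cost from order $t^{-2}$ to order $t^{-(2n-1)}$.
For uniform bounds over admissible distances, the exponent $4s-4$ of \citet{hodinh} can be lowered to $2s-1$, and in general no further.

Overlapping leaf sets limit this effect, because two species trees that are hard to distinguish must be close to mirror images on all sampled leaf sets at once.
When all sets of size $s$ are sampled evenly, this is possible exactly for $s\ge3n/4+1$.
Below that threshold, the ML supertree has the rate $k^{-1/2}$ uniformly on $\mc T_0$, whichever admissible distance defines the model.

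Our unfavorable distances were built for the purpose, and the BHV and branch-score distances do not share their behavior (Remark \ref{rem:fast}).
The results therefore describe the limits of guarantees for the whole class.
Several questions remain.
We do not know whether the distance in Theorem \ref{thm:family}(b) can always be chosen label-invariant, as it can in Theorems \ref{thm:cover} and \ref{thm:threshold}.
We have not found the exact worst-case rate for an arbitrary scheme whose counts $k_\leaves$ grow at different speeds, nor tracked how the constants depend on $n$.
An efficient test for the existence of a mirror pair would allow Theorem \ref{thm:family} to be applied to the coverage patterns of real data sets.

\end{document}
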